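# How Fast Can FastICA Be? Order Five and the Order Barriers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FastICA algorithm converges quadratically with a generic nonlinearity and cubically with the kurtosis nonlinearity. Since the nonlinearity can be chosen freely, one may ask how far a good choice can raise the order of convergence. This paper answers the question for the ideal algorithm with smooth nonlinearities. For arbitrary non-Gaussian sources with finite moments, polynomials adapted to the sources give the one-unit algorithm order at least four and the symmetrical algorithm order at least five. Neither number can be improved. In particular, if there are at least three sources and two of them are Laplace distributed, no choice of nonlinearities gives an order above five. For three or more sources, the symmetrical normalization raises the order by at most one, and we determine when it does. For identically distributed sources with exponential tails, an order barrier exists in high dimension if and only if the distribution satisfies a Stein identity of a certain type. The cost of high order in residual error is found for two classes of sources, and the case of two sources is shown to be exceptional.**

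***Index Terms*—FastICA, independent component analysis (ICA), order barrier, order of convergence, Stein identity.**

## I. Introduction: FastICA and Its Order of Convergence

In independent component analysis (ICA), one observes mixtures $\mathbf x=\mathbf A\mathbf s$ of independent sources $s_1,\dots,s_n$, each with zero mean and unit variance. The FastICA algorithm [5], [6] whitens the data with a matrix $\mathbf V$ and then searches for an orthogonal $\mathbf W$ such that $\mathbf W\mathbf V\mathbf x$ reproduces the sources. It is best analyzed through the orthogonal matrix $\mathbf U=\mathbf W\mathbf V\mathbf A$, whose rows $\mathbf u_i^T$ are updated by

$$\bar{\mathbf u}_i=\mathrm E\{\mathbf s\,g_i(\mathbf u_i^T\mathbf s)\}-\mathrm E\{g_i'(\mathbf u_i^T\mathbf s)\}\,\mathbf u_i. \tag{1}$$

The *one-unit* algorithm then scales $\bar{\mathbf u}_i$ to unit length. The *symmetrical* algorithm normalizes all the rows together:

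$$\mathbf U^+=(\bar{\mathbf U}\bar{\mathbf U}^T)^{-1/2}\bar{\mathbf U}. \tag{2}$$

The nonlinearities $g_i$ may be equal, or each may be adapted to its own source, as in [8] and [15]. We consider the ideal algorithm, in which the expectations are exact.

The *order of convergence* at a separating solution is the largest integer $r$, possibly infinite, such that one step turns every small error $\epsilon$ into an error $\mathcal O(\epsilon^r)$. We write $p_i$ for the order of the one-unit algorithm at source $i$, put $p=\min_i p_i$, and write $p_{\rm sym}$ for the order of the symmetrical algorithm.

The one-unit order is known to be at least two in general, and at least three for the kurtosis nonlinearity or for symmetric sources [5], [6]. Oja and Yuan [10] asked whether the rotation in (2) spoils this. They proved that the quadratic convergence survives, as does the cubic convergence for kurtosis. They also met an instance of order five, for $g(y)=y^5$ and two sources with opposite kurtoses. In closing, they noted that the score function, which minimizes the residual error, does not appear to help the speed.

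Shen *et al.* [14] gave a rigorous treatment of the sign flips and studied higher order convergence in terms of scalar shifts. Belkin *et al.* [3] obtained higher orders for a class of gradient iterations that includes those based on cumulants. However, a high cumulant is a nonlinear function of several expectations, so those iterations are not in general of the form (1). Other work has concerned false solutions [7], [16]. To our knowledge, the best order that (1) can attain has not been determined, and no upper bound valid for all nonlinearities is known.

The purpose of this paper is to find that order. The largest orders that can be guaranteed for all sources turn out to be the following.

| Setting | Order | Sources that allow no more ($n\ge3$) |
|---|---|---|
| Common nonlinearity, nonzero kurtoses | 3 | Gram–Charlier |
| Adapted nonlinearities, one-unit | 4 | gamma |
| Adapted nonlinearities, symmetrical | 5 | Laplace, gamma |

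Borrowing a term from numerical integration, we call an upper bound that holds for all nonlinearities an *order barrier*.

Section II expands the update to all orders and compares $p_{\rm sym}$ with $p$. Section III establishes the table. Section IV characterizes the distributions that have a barrier, and Section V relates the order to the residual error. Section VI treats two sources, and Section VII concludes.

## II. Order Analysis for General Nonlinearities

### A. Assumptions and Generating Functions

Let $\mathcal G$ be the space of infinitely differentiable real functions all of whose derivatives grow at most polynomially. The functions need not be odd.

*Assumption 1:* The sources are non-Gaussian and have finite moments of all orders. Each $g_i$ belongs to $\mathcal G$, and

$$c_i=\mathrm E\{s_ig_i(s_i)-g_i'(s_i)\}>0. \tag{3}$$

This is the usual condition $c_i\neq0$ with a sign convention. Replacing $g_i$ by $-g_i$ only changes the sign of row $i$ of $\mathbf U^+$, and a *common nonlinearity* will mean $g_i=\pm g$. By (3), $\mathbf U=\mathbf I$ is a fixed point. Any other separating solution is reduced to this one by renumbering the sources and changing their signs.

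Let $H_r$ be the Hermite polynomials, defined by $e_t(y)=e^{ty-t^2/2}=\sum_r H_r(y)t^r/r!$. For a source $s$ with cumulants $\kappa_r$, define the formal power series

$$M(t)=\sum_{r\ge0}\mathrm E\{s^r\}\frac{t^r}{r!},\qquad F(t)=e^{-t^2/2}M(t)=\sum_{r\ge0}h_r\frac{t^r}{r!}. \tag{4}$$

Then $h_0=1$, $h_1=h_2=0$, and $h_r=\kappa_r$ for $r=3,4,5$. The Gaussian law is determined by its moments, so $F\ne1$.

A *moment functional* $\lambda$ is a finite linear combination of the maps $g\mapsto\mathrm E\{s^ag^{(b)}(s)\}$. Its *symbol* is the series $\sum_r\lambda(H_r)t^r/r!$, obtained by formally substituting $g=e_t$. For example, $c(g)=\mathrm E\{sg(s)-g'(s)\}$ has symbol $F'$.

The symbol always determines $\lambda$ on polynomials. We say that $s$ has *exponential tails* if $\mathrm E\{e^{ts}\}$ is finite near $t=0$.

*Lemma 1:* If $s$ has exponential tails, a moment functional with zero symbol vanishes on $\mathcal G$.

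*Proof:* The function $t\mapsto\lambda(e^{ty})$ is analytic in a strip around the imaginary axis. Its Taylor series is zero, so it vanishes on that axis. By Fourier inversion, $\lambda$ vanishes on smooth functions of compact support. A smooth cutoff and dominated convergence extend this to $\mathcal G$. ∎

### B. Expansion of the One-Unit Step

Write $D=d/dy$, $\mathcal L=yD-D^2$, and $\theta=t\,d/dt$. Since $\mathcal LH_r=rH_r$, the functional

$$\nu_{k,m}(g)=(-1)^m\,\mathrm E\left\{\left[\binom{\mathcal L/2}{m}g^{(k)}\right](s)\right\},\qquad k\ge2,\ m\ge0, \tag{5}$$

has symbol $(-1)^mt^k\binom{\theta/2}{m}F$. In particular, $\nu_{k,0}=\mathrm E\{g^{(k)}(s)\}$ has symbol $t^kF$, and $\nu_{k,1}$ has symbol $-\frac12t^{k+1}F'$.

Fix a row $i$, and let $\mathbf v=(u_{il})_{l\ne i}$, so that $u_{ii}=\sqrt{1-\|\mathbf v\|^2}$. Because $\bar u_{ii}\to c_i>0$, the order $p_i$ is the lowest degree that occurs in the Taylor series of the elements $\bar u_{ij}$, $j\ne i$.

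*Lemma 2:* For $j\ne i$, the Taylor series of $\bar u_{ij}$ at $\mathbf v=0$ is

$$\sum_{k\ge2,\ m\ge0}\nu_{k,m}\,\|\mathbf v\|^{2m}B_{j,k}(\mathbf v). \tag{6}$$

Here $\nu_{k,m}$ is computed from $g_i$ and $s_i$, and $B_{j,k}$ is the form of degree $k$ defined by

$$\sum_kB_{j,k}(\mathbf v)\,t^k=F_j'(v_jt)\prod_{l\ne i,j}F_l(v_lt). \tag{7}$$

*Proof:* Assumption 1 permits differentiation under the expectation to any order. Condition on $s_i=y$ in (1). Each Taylor coefficient in $\mathbf v$ is then a differential operator with polynomial coefficients, applied to $g_i$ at $y$. Such an operator is determined by its action on polynomials, so it suffices to take $g_i=e_t$.

By independence and $u_{ii}^2+\|\mathbf v\|^2=1$, the conditional expectation equals $e_{u_{ii}t}(y)$ times the right side of (7). The binomial series for $u_{ii}^r$ gives

$$e_{u_{ii}t}=\sum_m(-\|\mathbf v\|^2)^m\binom{\mathcal L/2}{m}e_t .$$

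Now use $t^ke_t=D^ke_t$ and average over $s_i$. ∎

With $\kappa_r$ denoting the cumulants of $s_j$, the first terms are

$$\bar u_{ij}=\frac{\kappa_3}{2}\nu_{2,0}v_j^2+\frac{\kappa_4}{6}\nu_{3,0}v_j^3+\frac{\kappa_5}{24}\nu_{4,0}v_j^4+\frac{\kappa_3}{2}\nu_{2,1}v_j^2\|\mathbf v\|^2+\mathcal O(\|\mathbf v\|^5). \tag{8}$$

The first two terms account for the classical quadratic and cubic results. In general, $p_i\ge d(g_i,s_i)$, where

$$\begin{aligned}d(g,s)&=\min\{k+2m:\ \nu_{k,m}\ne0\}\\&=\min\{a+b:\ b\ge a+2,\ \mathrm E\{s^ag^{(b)}(s)\}\ne0\}.\end{aligned} \tag{9}$$

To verify the second equality, let $\mathcal W_N$ be the span of the operators $y^aD^b$ with $b\ge a+2$ and $a+b<N$. For $k\ge2$ and $k+2m<N$, the operator $\binom{\mathcal L/2}{m}D^k$ lies in $\mathcal W_N$. It is a nonzero multiple of $y^mD^{k+m}$ plus terms with lower powers of $y$. These operators therefore form a basis of $\mathcal W_N$.

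The next lemma is a converse to the bound $p_i\ge d$.

*Lemma 3:* Let $s_2,\dots,s_n$ be identically distributed. Let $S$ be the set of all nonempty finite sums, with repetition allowed, of the indices $r\ge3$ for which their coefficient $h_r$ is nonzero. If $p_1>N$ and $n\ge1+N/2$, then $\nu_{k,m}(g_1)=0$ whenever $k+1\in S$ and $k+2m\le N$.

*Proof:* By (7), $B_{2,k}=0$ unless $k+1\in S$. We use induction on $k$. Write $k+1=r_1+\dots+r_a$, with each $r_b\ge3$ and $h_{r_b}\ne0$. Then $a\le k/2$, so $a+m\le n-1$. The monomial

$$v_2^{r_1-1}v_3^{r_2}\cdots v_{a+1}^{r_a}\;v_{a+2}^2\cdots v_{a+m+1}^2$$

has degree $k+2m\le N$, so its coefficient in $\bar u_{12}$ is zero.

Since $h_1=h_2=0$, the last $m$ factors can come only from a power $\|\mathbf v\|^{2m'}$ in (6) with $m'\ge m$. The terms with $m'>m$ have a smaller $k$ and vanish by induction. The term with $m'=m$ contributes $m!\,r_1\prod_b(h_{r_b}/r_b!)\,\nu_{k,m}$. Hence $\nu_{k,m}=0$. ∎

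*Remark:* For exponentially distributed sources, $S=\{3,4,5,\dots\}$. Thus $d(g,s)$ is exactly the order that $g$ guarantees for extracting $s$ when nothing is known about the other sources or their number.

### C. Effect of the Symmetrical Normalization

Near the solution, the step (2) is governed by the skew-symmetric part of $\bar{\mathbf U}$. This observation also underlies the quasi-Newton interpretation of FastICA in [1].

*Lemma 4:* Near $\mathbf U=\mathbf I$, each of $\|\mathbf U^+-\mathbf I\|$ and $\|\bar{\mathbf U}-\bar{\mathbf U}^T\|$ is at most a constant times the other.

*Proof:* As $\mathbf U\to\mathbf I$, the matrix $\mathbf T=(\bar{\mathbf U}\bar{\mathbf U}^T)^{1/2}$ tends to $\mathbf C=\mathrm{diag}(c_i)$. Also, $\mathbf U^+=e^{\mathbf Y}$ with $\mathbf Y$ skew-symmetric and tending to zero. Therefore

$$\bar{\mathbf U}-\bar{\mathbf U}^T=\mathbf Te^{\mathbf Y}-e^{-\mathbf Y}\mathbf T=\mathbf C\mathbf Y+\mathbf Y\mathbf C+o(\|\mathbf Y\|).$$

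The elements of $\mathbf C\mathbf Y+\mathbf Y\mathbf C$ are $(c_i+c_j)y_{ij}$, and $c_i+c_j>0$. ∎

*Theorem 1:* Always $p_{\rm sym}\ge p$. If $p$ is finite, let $P_{ij}$ be the part of degree $p$ in (6). Then $p_{\rm sym}>p$ if and only if there are constants $a_{ij}$ such that

$$P_{ij}=a_{ij}u_{ij}^p\quad\text{and}\quad a_{ji}=(-1)^pa_{ij}\qquad\text{for all }i\ne j. \tag{10}$$

If $n\ge3$, then $p_{\rm sym}\le p+1$.

*Proof:* The first claim follows from Lemma 4. For the rest, write $\mathbf U=e^{\mathbf X}$ with $\mathbf X$ skew-symmetric, and let $\mathbf x_i$ be the off-diagonal part of row $i$ of $\mathbf X$.

The part of degree $p$ of $\bar u_{ij}-\bar u_{ji}$ is $P_{ij}(\mathbf x_i)-P_{ji}(\mathbf x_j)$. The two rows share only the variable $x_{ij}=-x_{ji}$. Hence the difference vanishes identically if and only if both forms depend on that variable alone and agree. This is (10).

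Suppose that (10) holds, and choose $i,j$ with $a_{ij}\ne0$. Put $w=\sum_lx_{il}x_{lj}$. Up to terms of third order, $u_{ij}=x_{ij}+w/2$ and $-u_{ji}=x_{ij}-w/2$. Let $Q_{ij}$ be the part of degree $p+1$ in (6). Then the part of degree $p+1$ of $\bar u_{ij}-\bar u_{ji}$ is

$$p\,a_{ij}\,x_{ij}^{p-1}\sum_{l\ne i,j}x_{il}x_{lj}+Q_{ij}(\mathbf x_i)-Q_{ji}(\mathbf x_j).$$

If $n\ge3$, the sum is not empty. The monomial $x_{ij}^{p-1}x_{il}x_{lj}$ is a function of neither $\mathbf x_i$ alone nor $\mathbf x_j$ alone, so it cannot cancel. Thus $p_{\rm sym}=p+1$. ∎

*Remark:* For $p=2$, condition (10) reads

$$\kappa_3(s_j)\,\mathrm E\{g_i''(s_i)\}=\kappa_3(s_i)\,\mathrm E\{g_j''(s_j)\}.$$

With identically distributed sources and a common nonlinearity, the symmetrical algorithm is therefore always at least cubic, even when the one-unit algorithm is only quadratic. Likewise, the skewness iteration $g(y)=y^2$ used in [13] is at least cubic exactly when the skewnesses have equal magnitudes.

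## III. The Optimal Order

### A. Order Five Is Always Attainable

We need two classical facts [9, Ch. 7].

1. If a characteristic function is the exponential of a polynomial, the distribution is Gaussian or degenerate (Marcinkiewicz).
2. If the series $M$ has a positive radius of convergence, then $\mathrm E\{e^{ts}\}$ is finite on a maximal open interval around zero and analytic in the vertical strip over it. Each finite endpoint of the interval is a singular point.

*Lemma 5:* For every source $s$ there is a polynomial $g$ with

$$c>0,\qquad \nu_{2,0}=\nu_{3,0}=\nu_{2,1}=0,\qquad \nu_{4,0}=24\kappa_5. \tag{11}$$

*Proof:* If $\kappa_5\ne0$, take $g=\kappa_5H_4$, which gives the fifth cumulant iteration. The coefficients of $t^4$ in the symbols yield (11) with $c=\kappa_5^2$.

Let $\kappa_5=0$, and suppose that no such $g$ exists. On polynomials, $c$ then vanishes on the common kernel of the other four functionals, so it is a linear combination of them. In terms of symbols,

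$$F'=(\alpha t^2+\beta t^3+\gamma t^4)F+\delta t^3F'$$

with real coefficients. The series $R=F'/F$ equals $\sum_{r\ge3}\kappa_rt^{r-1}/(r-1)!$. Comparing the coefficients of $t^4$ gives $\gamma=\kappa_5/24=0$. Hence

$$R(t)=\frac{\alpha t^2+\beta t^3}{1-\delta t^3},\qquad M(t)=\exp\left(\frac{t^2}{2}+\int_0^tR\right). \tag{12}$$

If $\delta=0$, the source is Gaussian by the two facts above. Otherwise, replacing $s$ by $-s$ if necessary, we may write $\delta=\tau^{-3}$ with $\tau>0$. The function $M$ in (12) is analytic along $(-\infty,\tau)$. By the second fact, it extends analytically to the half-plane $\operatorname{Re}t<\tau$, where $M'/M=t+R$.

The possible poles of $R$ are simple and lie at $\tau$ and $\tau e^{\pm2\pi \mathrm i/3}$. The two complex points belong to the half-plane. The residues there are thus equal to one integer $\ell\ge0$, the multiplicity of the point as a zero of $M$. Let $\rho$ be the residue at $\tau$, which is real. As $t\uparrow\tau$, $M(t)$ behaves like a positive multiple of $(\tau-t)^\rho$. Jensen's inequality gives $M(t)\ge1$, so $\rho\le0$.

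Since $R$ is bounded at infinity, it is a constant plus its three polar parts. Differentiating at zero gives

$$0=R'(0)=(\ell-\rho)/\tau^2 .$$

Therefore $\ell=\rho=0$, and $R$ is the constant $R(0)=0$. Again the source is Gaussian, contrary to Assumption 1. ∎

*Theorem 2:* For any sources satisfying Assumption 1, there are polynomials $g_i$, each depending only on the distribution of $s_i$, for which $p\ge4$ and $p_{\rm sym}\ge5$.

*Proof:* Take $g_i$ from Lemma 5. By (8),

$$\bar u_{ij}=\kappa_5(s_i)\kappa_5(s_j)\,u_{ij}^4+\mathcal O(\|\mathbf U-\mathbf I\|^5).$$

Either $p\ge5$, or $p=4$ and (10) holds. In both cases Theorem 1 gives $p_{\rm sym}\ge5$. ∎

### B. Order Barriers

One might expect to continue in this way, removing further terms of (6) by further linear conditions on $g$. For some of the most familiar distributions, the next conditions force $c=0$, so that the update (1) vanishes at the solution.

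*Theorem 3:* Let $n\ge3$. Under Assumption 1, the following hold.

a) If two of the sources are Laplace distributed, then $p\le p_{\rm sym}\le5$ for all nonlinearities.

b) If two of the sources have standardized gamma distributions, then $p\le4$ and $p_{\rm sym}\le5$ for all nonlinearities.

c) Let $s_i$ have the density $\varphi(y)(1+\epsilon_iH_4(y))$, where $\varphi$ is the standard normal density and the numbers $0<\epsilon_i\le1/6$ are not all equal. Then $p=p_{\rm sym}=3$ for every common nonlinearity.

*Proof:* a) Let $s_1,s_2$ be Laplace. Here $M=(1-t^2/2)^{-1}$, so $F'=\frac12t^3F+\frac12t^2F'$. Substituting this equation into its own right side gives

$$F'=\tfrac12t^3F+\tfrac14t^5F+\tfrac14t^4F'.$$

For the first row, put $\alpha=\nu_{3,0}/2$, $\beta=\nu_{5,0}/4$, and $\gamma=\nu_{3,1}/2$. Lemma 1 turns the last equation into

$$c_1=\alpha+\beta-\gamma . \tag{13}$$

On the other hand, $F'=\frac12t^3+\frac14t^5+\mathcal O(t^7)$, and Lemma 2 gives

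$$\bar u_{12}=\alpha v_2^3+\beta v_2^5+\gamma v_2^3\|\mathbf v\|^2+\mathcal O(\|\mathbf v\|^6). \tag{14}$$

Because $n\ge3$, the three polynomials in (14) are linearly independent. By (13), their coefficients cannot all vanish, so $p\le5$.

By Theorem 1, $p_{\rm sym}>5$ would require $p=5$ and (10). Then $\alpha=\gamma=0$, and $a_{12}=\beta=c_1>0$. In the same way, $a_{21}=c_2>0$. This contradicts $a_{21}=-a_{12}$.

b) Let $s_1,s_2$ be gamma distributed. For $s_1$ we have $F'/F=bt^2/(1-bt)$ with some $b\ne0$. Thus

$$F'=(bt^2+b^2t^3+b^3t^4)F+b^3t^3F'.$$

By Lemma 1, $c_1$ is a linear combination of $\nu_{2,0},\nu_{3,0},\nu_{4,0},\nu_{2,1}$. The cumulants $\kappa_3,\kappa_4,\kappa_5$ of $s_2$ are nonzero. By (8) and $n\ge3$, the inequality $p_1\ge5$ would make all four functionals vanish, contradicting (3). Hence $p\le4$, and Theorem 1 gives $p_{\rm sym}\le5$.

c) Let $Z$ be standard normal. Integration by parts gives $\mathrm E\{f(s_i)\}=\mathrm E\{f(Z)+\epsilon_if^{(4)}(Z)\}$. It follows that $\kappa_3(s_i)=0$, $\kappa_4(s_i)=24\epsilon_i$, and

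$$c_i=\pm4\epsilon_i\mathrm E\{g'''(Z)\},\qquad \mathrm E\{g'''(s_i)\}=\mathrm E\{g'''(Z)\}+\epsilon_i\mathrm E\{g^{(7)}(Z)\}.$$

Since $c_i\neq0$ and two of the $\epsilon_i$ differ, the numbers $z_i=\mathrm E\{g_i'''(s_i)\}/\epsilon_i$ are not all zero. By (8), $p=3$ and $P_{ij}=4\epsilon_i\epsilon_jz_iu_{ij}^3$. Condition (10) would give $z_i=-z_j$ for all $i\ne j$. For $n\ge3$, this forces every $z_i$ to vanish. Hence $p_{\rm sym}=3$. ∎

Theorems 2 and 3, together with the cubic convergence of the kurtosis algorithm, establish the table in Section I. For gamma sources, the normalization (2) yields an order that no choice of nonlinearity gives to the one-unit algorithm.

*Remark:* The Laplace barrier is met along entire iteration sequences. Let all the sources be Laplace and the nonlinearity common. The algorithm preserves block diagonal form and commutes with simultaneous permutations of rows and columns. Near $\mathbf I$, it therefore maps two curves into themselves: the rotations of the first two coordinates, and the rotations of the first three coordinates about $(1,1,1)$.

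Put $x=u_{12}$. On the first curve, $\bar u_{12}-\bar u_{21}=2\alpha x^3+2(\beta+\gamma)x^5+\mathcal O(x^6)$. If $\alpha=0$, this difference is $2(\beta+2\gamma)x^5+\mathcal O(x^6)$ on the second. By (13), the order is at most five on one of these invariant curves.

## IV. Distributions With an Order Barrier

The proof of Theorem 3 rests on identities of the kind used in Stein's method. They are known there as polynomial Stein operators; see [2] for their theory and for the gamma and Laplace examples. The type needed here is

$$\mathrm E\{sf(s)\}=\sum_{k=0}^K\mathrm E\{q_k(s)f^{(k)}(s)\}\quad\text{for all polynomials }f, \tag{15}$$

where $K$ is finite and the $q_k$ are fixed polynomials with $\deg q_k\le k$. In words, multiplication by $s$ can be replaced, under the expectation, by a differential operator that does not raise degrees.

*Theorem 4:* Let the sources be independent copies of a non-Gaussian variable $s$ with exponential tails.

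a) If $s$ satisfies an identity (15), there is an $N$ such that $p\le N$ and $p_{\rm sym}\le N+1$ for all nonlinearities and all $n\ge\max(3,1+N/2)$.

b) Otherwise, for every $N$ there is a common polynomial nonlinearity with $p_{\rm sym}\ge p>N$ for all $n$. It can be taken odd if $s$ is symmetric.

*Proof:* b) Suppose that no polynomial has $c=1$ and $d(g,s)>N$. By (9), $c$ is then, on polynomials, a linear combination of finitely many functionals $\mathrm E\{s^ag^{(b)}(s)\}$ with $b\ge a+2$. This is an identity (15).

If $s$ is symmetric, replace $g$ by its odd part. This preserves $c$ and those of the above functionals with $a+b$ odd, and it makes the others zero.

a) Let $\mathcal A$ be the algebra of finite sums $\sum_{r\ge0}t^rP_r(\theta)$, with $P_r$ polynomials. It is spanned by the operators $t^k(d/dt)^j$ with $j\le k$. Thus (15) is equivalent to $M'\in\mathcal AM$. Conjugation by $e^{t^2/2}$ maps $\mathcal A$ onto itself, so $F'\in\mathcal AF$, that is, $\theta F\in t\mathcal AF$.

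Since $\theta t=t(\theta+1)$, we get $\theta^mF\in t\mathcal AF$ for all $m\ge1$. Hence $\mathcal AF\subset\mathbb RF+t\mathcal AF$. Iterating this inclusion gives, for every integer $r_0\ge1$, a finite representation

$$\theta F=a(t)F+\sum_{r\ge r_0}t^rP_r(\theta)F,\qquad\deg a<r_0. \tag{16}$$

Let $S$ be as in Lemma 3, and let $\delta$ be its greatest common divisor. As $S$ is nonempty and closed under addition, we can choose $r_0$ so that $S$ contains every multiple of $\delta$ from $r_0$ on.

The polynomial $a(t)$ is a truncation of $\theta F/F$, whose exponents all lie in $S$. Moreover, $F$ is a series in $t^\delta$, so term $r$ of the sum in (16) contains only exponents congruent to $r$ modulo $\delta$. The terms with $r$ not divisible by $\delta$ therefore add up to zero and can be deleted.

After division by $t$, (16) expresses $F'$ as a finite combination of the symbols of the $\nu_{k,m}$ with $k+1\in S$. By Lemma 1, $c$ is the same combination of these functionals on $\mathcal G$. Let $N$ be the largest value of $k+2m$ that occurs. If $n\ge1+N/2$ and $p_1>N$, Lemma 3 gives $c_1=0$, which is excluded. Thus $p\le N$, and Theorem 1 completes the proof. ∎

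The criterion is easy to apply.

1. There is a barrier whenever $M'/M$ is rational. Indeed, if $BM'=AM$ with polynomials $A,B$ and $B(0)=1$, then $M'=AM+t^{-1}(1-B)\theta M\in\mathcal AM$. This covers finite linear combinations of independent gamma and Gaussian variables, finite scale mixtures of Laplace laws, and densities that are a polynomial times a Gaussian.

2. There is no barrier for the logistic and hyperbolic secant laws, whose score functions are of tanh type. For these, $M=\sqrt3t/\sin(\sqrt3t)$ and $M=1/\cos t$. Both have infinitely many poles, whereas (15) gives $M$ a nontrivial linear differential equation with polynomial coefficients.

3. There is no barrier for the uniform law. Take $g$ supported inside $(-\sqrt3,\sqrt3)$ with $\mathrm E\{sg(s)\}=1$. Integration by parts gives $c=1$ and $d(g,s)=\infty$.

4. A bounded source can nevertheless have a barrier. Let the angle $\Theta$ have as its density the positive periodic ground state of Mathieu's equation $\psi''+(\lambda+\cos\vartheta)\psi=0$, and put $x=\cos\Theta$. Two integrations by parts give $\mathrm E\{xf\}=\mathrm E\{(x^2-1)f''+xf'-\lambda f\}$. This has the form (15), which standardization preserves.

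## V. Order of Convergence and Residual Error

For a large finite sample, the error variance of the one-unit estimator is proportional to

$$\Gamma(g)=\frac{\operatorname{Var}\{g(s)\}-(\mathrm E\{sg(s)\})^2}{c(g)^2}; \tag{17}$$

see [4] and [11]. The cost of guaranteeing order $N$ is therefore

$$\Gamma_N=\inf\{\Gamma(g):\ g\in\mathcal G,\ c(g)\ne0,\ d(g,s)\ge N\}.$$

Every $g$ has $d\ge2$, so $\Gamma_2$ is the unconstrained optimum. The next theorem shows that order may cost nothing up to a barrier, and may be very costly when there is no barrier.

*Theorem 5:* a) For a Laplace source, $\Gamma_N=1$ for $2\le N\le5$, and $\Gamma_N=\infty$ for $N\ge6$.

b) Let $s=x+\sigma Z$, where $x$ takes exactly $L\ge2$ values, $Z$ is an independent standard normal variable, and $\sigma>0$. Then every $\Gamma_N$ is finite, and

$$\log\Gamma_N=LN\log N+\mathcal O(N).$$

*Proof:* a) The case $N\ge6$ follows from (13). For the rest, let $\psi(y)=\sqrt2\operatorname{sign}(y)$ be the score function, so that $c(g)=\mathrm E\{(s-\psi(s))g(s)\}$. The variable $s-\psi(s)$ has unit variance and is orthogonal to $1$ and $s$. By the Cauchy–Schwarz inequality, $\Gamma\ge1$. Also, $\Gamma$ is continuous in mean square where $c\ne0$, and it tends to $1$ along smooth odd approximations of $\psi$.

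For odd $g$, the only functional with $k+2m<5$ that does not vanish by symmetry is $\nu_{3,0}$. The Laplace identity $\mathrm E\{f(s)-\frac12f''(s)\}=f(0)$, see [12], shows that $d(g,s)\ge5$ if and only if

$$g'(0)=\mathrm E\{g'(s)\}. \tag{18}$$

Let $\chi$ be smooth, odd, and compactly supported, with $\chi'(0)=1$. For any odd $g\in\mathcal G$ and small $\eta>0$, the function $g(y)+b\eta\chi(y/\eta)$ satisfies (18) when

$$b=\frac{\mathrm E\{g'(s)\}-g'(0)}{1-\mathrm E\{\chi'(s/\eta)\}}.$$

As $\eta\to0$, $b$ stays bounded and the correction tends to zero uniformly. Hence $\Gamma_5=1$.

b) Let $x_1,\dots,x_L$ be the values of $x$, let $J$ be their convex hull, and put $Q(z)=\prod_i(z-x_i)$. All constants below depend only on the distribution of $s$.

Put $f(y)=\mathrm E\{g(y+\sigma Z)\}$. Gaussian integration by parts gives

$$\mathrm E\{x^af^{(b)}(x)\}=\mathrm E\{[(y-\sigma^2D)^aD^bg](s)\}.$$

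For $b\ge a+2$ and $a+b<N$, the operators on the right form a basis of $\mathcal W_N$, by the argument following (9). Thus $d(g,s)\ge N$ if and only if

$$\mathrm E\{x^af^{(b)}(x)\}=0\qquad\text{for }b\ge a+2,\ a+b<N. \tag{19}$$

The same integration by parts gives

$$c=\mathrm E\{xf(x)\}-\mathrm E\{x^2\}\mathrm E\{f'(x)\}. \tag{20}$$

For the lower bound, assume (19) with $N$ large. Subtracting an affine function from $g$ changes none of $c$, $d$, and $\Gamma$. We may therefore assume $\Gamma=\|g\|^2/c^2$, where $\|g\|^2=\mathrm E\{g(s)^2\}$.

With $\zeta=(z-x_1)/\sigma$, the formula $f(z)=\mathrm E\{g(x_1+\sigma Z)e_\zeta(Z)\}$ extends $f$ to an entire function. The Cauchy–Schwarz inequality gives $|f(z)|\le C\|g\|e^{C|z|^2}$. By Cauchy's estimate, $f^{(L+1)}$ obeys a bound of the same form.

For $L+1\le b\le N-L$, (19) holds for $a=0,\dots,L-1$. These equations form a Vandermonde system, so $f^{(b)}(x_i)=0$ for every $i$. Consequently $f^{(L+1)}/Q^{N-2L}$ is entire. The maximum principle on the disk $|z|\le\sqrt N$ yields

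$$\max_J|f^{(L+1)}|\le\|g\|\,N^{-LN/2}e^{\mathcal O(N)}.$$

For $2\le b\le L$, (19) with $a=0$ shows that $f^{(b)}$ has a zero in $J$. Repeated integration thus gives the same bound for $f''$. The right side of (20) vanishes for affine $f$, so $|c|\le C\max_J|f''|$. Therefore $\Gamma\ge N^{LN}e^{-\mathcal O(N)}$.

For the upper bound, let $r$ be the even one of $N$ and $N+1$. Take the polynomials

$$f(y)=\int_0^yQ(z)^r\,dz,\qquad g=e^{-\sigma^2D^2/2}f.$$

Then $f(y)=\mathrm E\{g(y+\sigma Z)\}$, (19) holds, and $f'(x_i)=0$. The function $f$ is increasing, and it rises by at least $e^{-\mathcal O(N)}$ between two distinct values of $x$. With $\tilde x$ an independent copy of $x$, (20) gives

$$c=\tfrac12\mathrm E\{(x-\tilde x)(f(x)-f(\tilde x))\}\ge e^{-\mathcal O(N)}.$$

The Taylor coefficients $f_{i,b}$ of $f$ at $x_i$ are bounded by $e^{\mathcal O(N)}$, and $g(x_i+\sigma Z)=\sum_bf_{i,b}\sigma^bH_b(Z)$. Orthogonality of the Hermite polynomials now gives

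$$\mathrm E\{g(x_i+\sigma Z)^2\}=\sum_{b\le Lr+1}b!\,\sigma^{2b}f_{i,b}^2\le N^{LN}e^{\mathcal O(N)}.$$

Since $\Gamma\le\mathrm E\{g(s)^2\}/c^2$, the upper bound follows. ∎

## VI. Analysis for Two Mixtures and Two Sources

The upper bounds in Theorems 1 and 3a) both use a third source. Without it, both fail by an arbitrary amount.

*Theorem 6:* Let $n=2$, with both sources Laplace, and let $N$ be any positive integer.

a) Some common odd polynomial nonlinearity gives $p_{\rm sym}\ge p\ge N$.

b) Some pair of odd polynomials $g_1,g_2$ gives $p=3$ and $p_{\rm sym}\ge N$.

*Proof:* Put $v=u_{12}$ and $w=t^2/2$. By Lemma 2, the symbols of the Taylor coefficients of $\bar u_{12}$ are the Taylor coefficients in $v$ of

$$F'(vt)F\big(\sqrt{1-v^2}\,t\big)=\frac{t^3e^{-w}}{2}\cdot\frac{v^3}{(1-v^2w)^2(1-w+v^2w)}.$$

Drop the common factor $t^3e^{-w}/2$. The symbol of $c$ becomes $(1-w)^{-2}$, and the coefficient of $v^{2m+3}$ becomes

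$$T_m(w)=w^m\sum_{a=0}^m\frac{(-1)^a(m-a+1)}{(1-w)^{a+1}}.$$

The function $T_m$ has a pole of exact order $m+1$ at $w=1$. Any nontrivial linear relation among these symbols must therefore have the form $(1-w)^{-2}=\alpha T_0+\beta T_1$ with $\beta\ne0$. But as $w\to\infty$, the left side and $T_0$ tend to $0$, whereas $T_1\to-2$.

Hence $c$ and the coefficients of $v^3,v^5,\dots$ are linearly independent functionals on polynomials. Any finite number of them can be given prescribed values. Their symbols are odd, so odd polynomials suffice.

For a), prescribe $c=1$ and $\bar u_{12}=\mathcal O(v^N)$, and use the same polynomial for both rows.

For b), we may assume $N\ge4$. Prescribe $c_1=c_2=1$ and

$$\bar u_{12}=u_{12}^3+\mathcal O(v^N),\qquad \bar u_{21}=-u_{21}^3+\mathcal O(v^N).$$

Near $\mathbf I$, a $2\times2$ orthogonal matrix has $u_{21}=-u_{12}$ exactly. Lemma 4 therefore gives $p_{\rm sym}\ge N$. ∎

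As an example, take $g(y)=y^7-210y^3$. The even moments of the Laplace law, from the second on, are $1,6,90,2520$. For two sources, direct expansion of (1) gives

$$\bar u_{ij}=1260\,u_{ij}^7,$$

so the order is seven. As soon as a third Laplace source is added, (18) and Theorem 3 show that the order is exactly five.

The fifth-order example of Oja and Yuan [10] is a cancellation of the kind in part b): the one-unit order is three, and the normalization adds two. By Theorem 1, a gain of this size is possible only for two sources.

## VII. Conclusion

The choice of nonlinearity can always raise the symmetrical FastICA algorithm to order five, and in general no further. The corresponding order for the one-unit algorithm is four. The difference is due to the symmetrical normalization, which never lowers the order and, from three sources on, raises it by at most one.

For identically distributed sources with exponential tails, the identity (15) decides whether the attainable orders are bounded in high dimension. Thus the Laplace and logistic laws, often used interchangeably as super-Gaussian models, behave quite differently. For a Laplace source, order five is compatible with an asymptotic one-unit error arbitrarily close to the optimum. For a finite alphabet in Gaussian noise, every order is attainable, but the best error variance grows factorially with the order.

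These results concern smooth nonlinearities and the local behavior of the ideal algorithm. They do not bound the size of the neighborhood in which the high order is seen. We have also not determined, for a general distribution, the smallest number of sources at which the barrier of Theorem 4 appears.
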